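\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inprod}{\langle}{\rangle}

\title{Small correlations extend: A Ramanujan barrier for convex bounds on the edge expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
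Semidefinite relaxations with cutting planes give strong lower bounds on the edge expansion of graphs of moderate size. We prove a general limit on what such strengthenings can achieve. For every fixed level of the Lasserre hierarchy, every correlation matrix with bounded condition number and sufficiently small off-diagonal entries extends to a feasible point of that level. The threshold for the entries does not depend on the dimension, and no randomness is assumed.

We apply this to $d$-regular graphs, with $d$ large and the number of vertices large in terms of~$d$. If balls of bounded radius around distinct vertices have small overlap, then no fixed level certifies an edge expansion above $d/2-(1-o(1))\sqrt d$. This is the value that the spectrum of a Ramanujan graph already gives. For the doubly non-negative relaxation of Hrga, Siebenhofer and Wiegele with all triangle inequalities, we prove the same bound without the overlap assumption. The constant in front of $\sqrt d$ is optimal in both cases.
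\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a simple graph $G=(V,E)$ with $n$ vertices, and write $\partial S$ for the set of edges with exactly one end in $S\subseteq V$. The edge expansion of $G$ is
\[
h(G)=\min_{1\le\abs S\le n/2}\frac{\abs{\partial S}}{\abs S}.
\]
The classical lower bound is $h(G)\ge\lambda_2/2$, where $\lambda_2$ is the second smallest eigenvalue of the Laplacian. For large $d$-regular graphs, the Alon--Boppana theorem~\cite{Nilli} limits this bound to $d/2-\sqrt{d-1}+o(1)$, and Ramanujan graphs attain the limit. The edge expansion itself can be larger. Bollob\'as~\cite{Bollobas} showed that random $d$-regular graphs have $h(G)\ge d/2-\sqrt{d\ln2}$, where $\sqrt{\ln 2}<0.833$. By a theorem of Alon~\cite{Alon}, a loss of order $\sqrt d$ is unavoidable.

Hrga, Siebenhofer and Wiegele~\cite{HSW} used the convexification of fractional programs from~\cite{HLT} to obtain a doubly non-negative (DNN) relaxation of $h(G)$. With triangle inequalities as cutting planes, it comes within a few percent of the best known cut on most of their instances. This raises the question of whether cutting planes, or the more powerful Lasserre hierarchy~\cite{Lasserre}, can certify more than the Ramanujan value on large graphs.

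Earlier negative results of this kind concern random instances. Montanari and Sen~\cite{MS} analysed the basic semidefinite relaxation on sparse random graphs. For the second level, that is, degree four, Mohanty, Raghavendra and Xu~\cite{MRX} gave a lifting theorem. They applied it to max-cut on random regular graphs and to the Sherrington--Kirkpatrick (SK) model; see also~\cite{KB}. Ghosh, Jeronimo, Jones, Potechin and Rajendran~\cite{GJJPR} treated the SK model up to a level that grows with $n$, by a method that relies on the distribution of the instance.

The work closest to ours is that of Kunisky~\cite{Kunisky}, who gave deterministic conditions under which a correlation matrix $C$ extends to any given level. One of them is that the entrywise square of $C$ is close to the identity in operator norm. This forces $\sum_{i\ne j}C_{ij}^2$ to be small compared with $n$, whereas the sum must be of order $n$ to affect the coefficient of $\sqrt d$. Kunisky identifies this obstacle and overcomes it for the SK model at degree six. We remove it at every fixed level.

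Our contributions are the following.
\begin{itemize}
\item For all $k$ and $K$ there is a $\delta>0$ such that every correlation matrix with eigenvalues in $[1/K,K]$ and off-diagonal entries in $[-\delta,\delta]$ extends to level $k$ of the Lasserre hierarchy (Theorem~\ref{thm:ext}).
\item For large $d$ and much larger $n$, no fixed level certifies more than $d/2-(1-\varepsilon)\sqrt d$ on a $d$-regular graph in which balls of bounded radius around distinct vertices have small overlap (Theorem~\ref{thm:las}). Short cycles are allowed.
\item The DNN relaxation with all triangle inequalities obeys this bound on every $d$-regular graph with large $d$ and much larger $n$ (Theorem~\ref{thm:dnn}).
\item On random $d$-regular graphs of large degree, every fixed level misses $h(G)$ by at least $0.16\sqrt d$ (Corollary~\ref{cor:random}). We also extend the fixed-level SK lower bound to a class of deterministic matrices (Corollary~\ref{cor:mean}).
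\end{itemize}

\paragraph{Outline}
Section~\ref{sec:relax} introduces the relaxations, and Section~\ref{sec:dnn} deals with the DNN relaxation. The extension theorem is proved in Section~\ref{sec:ext} and applied to the edge expansion in Section~\ref{sec:las}. Section~\ref{sec:cons} contains consequences, and Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Notation}
The adjacency matrix of $G$ is $A$ and its Laplacian is $L$. The set of vertices at distance at most $j$ from $v$ is $B_j(v)$. The all-ones vector is $e$. We write $\norm{\cdot}$ for the Euclidean and the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\inprod{X,Y}=\tr(XY)$ for symmetric matrices. The vector $\diag(X)$ is the diagonal of $X$, and $\Diag(u)$ is the diagonal matrix with diagonal $u$. Entrywise products are denoted by $\circ$, and powers and other scalar functions of a vector are taken entrywise. A \emph{correlation matrix} is a matrix $C\succeq0$ with $\diag(C)=e$. For $S\subseteq[n]$ we put $m^S=\prod_{i\in S}m_i$.

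\section{Relaxations of the edge expansion}\label{sec:relax}

A vertex set is encoded by $x\in\{0,1\}^n$, or by $\sigma=2x-e\in\{\pm1\}^n$. Let $\cP_j$ be the space of functions on the cube given by polynomials of degree at most $j$. With the slacks
\[
s=\lfloor n/2\rfloor-e^\top x,\qquad t=e^\top x-1,
\]
the edge expansion is the minimum of $x^\top Lx/e^\top x$ subject to $s,t\ge0$. Following~\cite{HLT,HSW}, we replace a feasible point $x$ by the linear functional $p\mapsto p(x)/e^\top x$ and then relax. Level $k\ge1$ of the resulting Lasserre hierarchy optimizes over linear functionals $\cY$ on $\cP_{2k}$:
\begin{equation}\tag{LAS$_k$}\label{eq:las}
\begin{aligned}
h_k(G)=\inf\quad&\cY[x^\top Lx]\\
\text{s.t.}\quad&\cY[e^\top x]=1,\\
&\cY[s^at^bp^2]\ge0\quad\text{for } p\in\cP_j,\ a,b,j\ge0,\ a+b+2j\le2k.
\end{aligned}
\end{equation}
The DNN relaxation with triangle inequalities optimizes over linear functionals on $\cP_2$:
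\begin{equation}\tag{DNN$_\triangle$}\label{eq:dnn}
\begin{aligned}
h_\triangle(G)=\inf\quad&\cY[x^\top Lx]\\
\text{s.t.}\quad&\cY[e^\top x]=1,\qquad \cY[p^2]\ge0\quad\text{for }p\in\cP_1,\\
&\cY[fg]\ge0\quad\text{for }f,g\in\{1,s,t\}\cup\{x_i,1-x_i:i\in V\},\\
&\cY[q]\ge0\quad\text{for non-negative $q\in\cP_2$ in at most three variables}.
\end{aligned}
\end{equation}
Let $\cY$ be feasible for~\eqref{eq:dnn} and put $w=(x,e-x,s,t,1)$. Then $\cY[ww^\top]$ is feasible for the relaxation (DNN-P) of~\cite{HSW}, together with all diagonal constraints and boolean quadric inequalities considered there. So upper bounds on $h_\triangle$ also apply to the bounds of~\cite{HSW}. Moreover,
\begin{equation}\label{eq:chain}
\lambda_2/2\le h_1\le h_2\le\dots\le h\qquad\text{and}\qquad h_1\le h_\triangle\le h_3.
\end{equation}
For the first inequality, note that $x^\top Lx-\lambda_2(e^\top x-(e^\top x)^2/n)$ is a sum of squares of linear forms on the cube, and that $\cY[(e^\top x)^2]=\lfloor n/2\rfloor-\cY[st]-\cY[s]\le n/2$. For the last one, a non-negative function of $j$ binary variables is the square of an element of $\cP_j$. The others are immediate.

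We say that a linear functional $\cE$ \emph{extends} a correlation matrix $C$ if
\[
\cE[1]=1,\qquad\cE[\sigma]=0,\qquad\cE[\sigma\sigma^\top]=C.
\]
Our feasible points come from such functionals. To leave room in the constraint $s\ge0$, we fix a few variables at zero.

\begin{lemma}\label{lem:pin}
Let $G$ be $d$-regular with $n\ge12$, let $\cE$ extend $C$, and let $Z\subseteq V$ have size $\zeta n\le n/3$. Write $p_Z$ for the result of setting $x_i=0$ for all $i\in Z$ in $p$, and put $\cY[p]=2\cE[p_Z]/(n-\abs Z)$. Then
\[
\cY[e^\top x]=1\qquad\text{and}\qquad\cY[x^\top Lx]\le\frac d2-\frac{\inprod{A,C}}{2n}+3d\zeta .
\]
With $\ell=\sum_{i\notin Z}\sigma_i$ we have $s_Z=s_0-\ell/2$ and $t_Z=t_0+\ell/2$, for constants $s_0\ge(\abs Z-1)/2$ and $t_0\ge n/4$.
\end{lemma}
\begin{proof}
The identity $(e^\top x)_Z=(n-\abs Z+\ell)/2$ gives the normalization and the last statement. An edge $uv$ contributes $(1-C_{uv})/2\in[0,1]$ to $\cE[(x^\top Lx)_Z]$ if it avoids $Z$, and at most $1/2$ otherwise. Put $\alpha=d/2-\inprod{A,C}/(2n)\in[0,d]$. Then $\cY[x^\top Lx]\le(\alpha+d\zeta)/(1-\zeta)\le\alpha+3d\zeta$.
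\end{proof}

\section{A barrier for the DNN relaxation}\label{sec:dnn}

We first construct a correlation matrix whose entries on edges are about $2/\sqrt d$ or more. On a tree, this is done by the radial vectors of~\cite{Nilli}, which also underlie the Gaussian waves of~\cite{CGHV,Lyons}. On a general graph, several walks can have the same endpoint. We record their number in unary, as in the standard embedding of $\ell_1$-metrics into squared Euclidean distances~\cite{DL}.

Let $G$ be $d$-regular, $U\subseteq V$ and $r\ge1$. Let $a_j(v,y)$ be the number of walks of length $j$ from $v$ to $y$ all of whose vertices lie in $U$. Define vectors indexed by $(y,\tau)\in V\times\{1,2,\dots\}$ through
\[
\varphi_{v,j}(y,\tau)=\begin{cases}d^{-j/2}&\text{if }\tau\le a_j(v,y),\\0&\text{otherwise.}\end{cases}
\]
Their inner products are
\begin{equation}\label{eq:min}
\varphi_{u,i}^\top\varphi_{v,j}=d^{-(i+j)/2}\sum_y\min\{a_i(u,y),a_j(v,y)\}.
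\end{equation}
We put
\[
X_{uv}=\frac1r\sum_{i,j=1}^r\varphi_{u,i}^\top\varphi_{v,j},\qquad
P_{uv}=\frac1r\sum_{j=1}^r\varphi_{u,j}^\top\varphi_{v,j},\qquad
\gamma=\frac1{1+2r/\sqrt d}.
\]
Let $C(U,r)$ be the matrix with unit diagonal that agrees with $\gamma X$ off the diagonal.

\begin{proposition}\label{prop:wave}
The matrix $C=C(U,r)$ is a non-negative correlation matrix with the following properties.
\begin{enumerate}
\item[(a)] For $u\ne v$ we have $C_{uv}\le\gamma(P_{uv}+r/\sqrt d)$, and $C_{uv}=0$ unless $v\in B_{2r}(u)$.
\item[(b)] For distinct $u,v,w$ we have $C_{uv}+C_{uw}-C_{vw}\le1$.
\item[(c)] If $\abs{V\setminus U}\le\eta n$, then $\inprod{A,C}/(2n)\ge(1-1/r)(1-(r+1)\eta)\sqrt d-2r$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\sum_ya_j(v,y)\le d^j$, the inner product~\eqref{eq:min} is at most $1$ for $i=j$ and at most $1/\sqrt d$ for $i\ne j$. Hence $P_{vv}\le1$ and $X_{uv}\le P_{uv}+r/\sqrt d$. In particular $\gamma X_{vv}\le1$. As $X$ is a Gram matrix, $C\succeq0$, and (a) follows.

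Non-negative numbers satisfy $\min\{a,b\}+\min\{a,c\}-\min\{b,c\}\le a$. Therefore $P_{uv}+P_{uw}-P_{vw}\le1$. Together with (a) and $C_{vw}\ge\gamma P_{vw}$, this gives (b).

If $u,v\in U$ are adjacent, then $a_{j+1}(u,y)\ge a_j(v,y)$ for all $y$. Consequently,
\[
\sum_{u,v}A_{uv}\,\varphi_{u,j+1}^\top\varphi_{v,j}=d^{-j-1/2}\sum_{u,v\in U}A_{uv}\sum_ya_j(v,y).
\]
The double sum on the right counts the walks of length $j+1$ in $U$. By regularity there are at least $(1-(j+2)\eta)nd^{j+1}$ of them. Keeping only the terms with $\abs{i-j}=1$ in the definition of $X$, we obtain $\inprod{A,X}\ge2n(1-1/r)(1-(r+1)\eta)\sqrt d$. Now (c) follows from $\gamma\ge1-2r/\sqrt d$.
\end{proof}

\begin{theorem}\label{thm:dnn}
Let $d\ge3$ and $r\ge1$ be integers. Every $d$-regular graph $G$ with $n\ge d^{2r+3}$ vertices satisfies
\[
h_\triangle(G)\le\frac d2-\Big(1-\frac1r\Big)\sqrt d+2r+3.
\]
\end{theorem}
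\begin{proof}
Let $\cE$ be the functional on $\cP_2$ that extends $C=C(V,r)$. Put $b=d^{2r+1}$ and apply Lemma~\ref{lem:pin} with $\abs Z=2b+1$. Then $\zeta\le3/d^2$, so Proposition~\ref{prop:wave}(c) gives the claimed bound on the objective value. It remains to check feasibility.

Squares of affine functions have non-negative value because $C\succeq0$. For distinct $u,v,w$, Proposition~\ref{prop:wave}(b) and non-negativity show that
\[
\tfrac18\,(1+C_{uv}\sigma_u\sigma_v+C_{uw}\sigma_u\sigma_w+C_{vw}\sigma_v\sigma_w)
\]
is a probability distribution on $\{\pm1\}^3$. Its first and second moments agree with those of $\cE$. This settles all constraints in at most three variables.

By Proposition~\ref{prop:wave}(a), the row sums of $C$ are at most $b$. Hence $\abs{\cE[\ell\sigma_v]}\le b$ and $\cE[\ell^2]\le nb$. We have $s_0\ge b$ and $t_0\ge n/4\ge b$. So the product of $s_Z$ or $t_Z$ with $1$ or $1\pm\sigma_v$ has non-negative value. Finally, $\cE[s_Zt_Z]=s_0t_0-\cE[\ell^2]/4\ge0$.
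\end{proof}

\section{Extending correlation matrices}\label{sec:ext}

This section proves our main result. Its last inequality will be used for the cardinality constraints.

\begin{theorem}\label{thm:ext}
For every integer $k\ge1$ and every $K\ge1$ there are $\delta,c>0$ such that the following holds for all $n$. Let $C$ be an $n\times n$ correlation matrix with
\[
K^{-1}I\preceq C\preceq KI\qquad\text{and}\qquad\abs{C_{ij}}\le\delta\quad\text{for }i\ne j .
\]
Then some linear functional $\cE$ on the functions on $\{\pm1\}^n$ extends $C$ and satisfies
\[
\cE[p^2]\ge0\qquad\text{for all }p\in\cP_k.
\]
Moreover, $\abs{\cE[(a^\top\sigma)^jp^2]}\le c\,\cE[p^2]$ for all $p\in\cP_k$, all unit vectors $a\in\R^n$ and $1\le j\le2k$.
\end{theorem}

We work with the formal power series $F(\theta)=\log\cE[\exp(\theta^\top\sigma)]$. The relations $\sigma_i^2=1$ mean that $\partial_i^2\exp F=\exp F$, that is,
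\begin{equation}\label{eq:bool}
\diag(\nabla^2F)+(\nabla F)^2=e .
\end{equation}
We write down an approximate solution of~\eqref{eq:bool}, correct it to an exact one, and verify positivity in a suitable basis of $\cP_k$.

Throughout the section, $C$ is as in the theorem with $\delta\le1$. Constants in $O(\cdot)$ may depend on $K$ and on the degrees and tensor orders involved, but never on $n$, $\delta$ or $C$. We use the symmetric matrices
\[
J=C^{-1},\qquad N=C-I,\qquad H=N\circ N,\qquad R=H(I+H)^{-1}.
\]
By the Schur product theorem, $I+H=C\circ C$ has its eigenvalues in $[1/K,K]$. So all four matrices have norm $O(1)$. The entries of $N$ are $O(\delta)$. The rows of $H$, and therefore those of $R$, have Euclidean norm $O(\delta)$. The operator norms of $H$ and $R$ need not be small.

\subsection{Bounded and small power series}

Let $T$ be a tensor of order $r\ge2$ with indices in $[n]$. A partition of its $r$ positions into two non-empty sets, inputs and outputs, turns $T$ into a matrix, called a \emph{flattening}. Let $\norm T_*$ be the largest operator norm of a flattening. The \emph{copy tensor}, which is $1$ when all indices agree and $0$ otherwise, has $\norm T_*=1$. The next lemma is in the spirit of~\cite{MingoSpeicher}.

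\begin{lemma}\label{lem:contract}
Contract one or more positions of $T$ with positions of $T'$, so that each tensor keeps at least one free position. The result has $\norm{\cdot}_*$ at most $\norm T_*\norm{T'}_*$.
\end{lemma}
\begin{proof}
Fix a flattening of the result. Both tensors have free positions, and both inputs and outputs occur. After transposing if necessary, $T$ therefore has an input and $T'$ has an output. First apply $T$, as a map from its inputs to its outputs and the contracted positions. Then apply $T'$, as a map from its inputs and the contracted positions to its outputs. Each of these maps is the Kronecker product of a flattening with an identity.
\end{proof}

\begin{lemma}\label{lem:small}
Let $X,Y\in\{H,R\}$.
\begin{enumerate}
\item[(a)] If $\norm{M}=O(1)$, then $\norm{X\circ M}=O(\delta)$.
\item[(b)] The tensor $T(i,a,b)=X_{ia}Y_{ib}$ has $\norm T_*=O(\delta)$.
\item[(c)] Let $p\ge2$ and $X_0,\dots,X_p\in\{N,R\}$. The tensor
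\[
T(i_0,\dots,i_p)=X_0(i_0,i_1)X_1(i_1,i_2)\cdots X_p(i_p,i_0)
\]
has $\norm T_*=O(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\norm{X\circ M}$ is at most the largest row norm of $X$ times the largest column norm of $M$, for any two matrices. This gives (a).

In (b), the flattening with the single input $b$ maps $v$ to $(X_{ia}(Yv)_i)_{i,a}$. Its norm is $O(\delta)$ because the rows of $X$ have norm $O(\delta)$. The input $a$ is symmetric. The remaining flattening has Gram matrix $X^2\circ Y^2$. The rows of $X^2$ and $Y^2$ have norm $O(\delta)$, so this Gram matrix has norm $O(\delta^2)$.

For (c), fix a flattening. Suppose first that two cyclically adjacent positions are both inputs or both outputs. The factor joining them acts as a diagonal matrix of norm $O(\delta)$. The remaining factors form a path. The path is built by successively contracting matrices and copy tensors, so it has norm $O(1)$ by Lemma~\ref{lem:contract}.

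Otherwise inputs and outputs alternate. Then $p\ge3$ is odd, and we may take $i_0,i_2,\dots,i_{p-1}$ as the inputs. The flattening is the composition of the following maps.
\begin{enumerate}
\item Create the index $i_1$ and multiply by $X_0(i_0,i_1)$, keeping $i_0$.
\item For $j=2,4,\dots,p-1$, multiply by $X_{j-1}(i_{j-1},i_j)$, and then apply the matrix $X_j$ to replace $i_j$ by $i_{j+1}$.
\item Multiply by $X_p(i_p,i_0)$ and sum over $i_0$.
\end{enumerate}
The first and the last map are bounded by the largest row norms of $X_0$ and $X_p$, which are $O(1)$. The second consists of maps of norm $O(1)$ and at least one diagonal map of norm $O(\delta)$.
\end{proof}

Let $u=(u_1,\dots,u_n)$ be a vector of formal power series in $m=(m_1,\dots,m_n)$ without constant terms. We call $u$ \emph{bounded} if, for every $r\ge1$, its part of degree $r$ can be written as
\[
\sum_{j_1,\dots,j_r}T(i,j_1,\dots,j_r)\,m_{j_1}\cdots m_{j_r}\qquad(i\in[n])
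\]
with $\norm T_*=O(1)$. We call $u$ \emph{small} if this is possible with $\norm T_*=O(\delta)$. We write $u\approx v$ if $u-v$ is small. Symmetrizing $T$ in its last $r$ positions does not increase $\norm T_*$.

Suppose that $u^{(1)},\dots,u^{(p)}$ are bounded and $\norm T_*=O(1)$. By Lemma~\ref{lem:contract}, the vector with entries
\[
\sum_{a_1,\dots,a_p}T(i,a_1,\dots,a_p)\,u^{(1)}_{a_1}\cdots u^{(p)}_{a_p}
\]
is bounded. It is small if $\norm T_*=O(\delta)$ or if one of the $u^{(j)}$ is small. Special cases are multiplication by a matrix, entrywise products, and composition of series. We use these rules without further comment.

\subsection{An approximate solution}

Let $g(z)=\sum_{j\ge2}z^{2j}/(2j(2j-1))$, so that $g''(z)=z^2/(1-z^2)$. Define
\[
\Gamma(m)=\tfrac12m^\top Jm+\Psi(m),\qquad
\Psi(m)=\sum_ig(m_i)-\tfrac14\sum_{i,j}R_{ij}m_i^2m_j^2 .
\]
This ansatz is modelled on the free energy of Thouless, Anderson and Palmer~\cite{TAP} and its adaptive version~\cite{OW}. The term with $R$ plays the role of the Onsager correction. We use no result about these functionals. Differentiation gives
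\begin{equation}\label{eq:deriv}
\begin{aligned}
\nabla\Psi(m)&=g'(m)-m\circ(Rm^2),\\
\nabla^2\Psi(m)&=\Diag(\lambda)-2\Diag(m)R\Diag(m),\qquad\lambda=g''(m)-Rm^2 .
\end{aligned}
\end{equation}
The series $\nabla\Psi$ and $\lambda$ are bounded.

\begin{proposition}\label{prop:dyson}
We have $\diag\big((\nabla^2\Gamma(m))^{-1}\big)\approx e-m^2$.
\end{proposition}
\begin{proof}
In the expansion $(\nabla^2\Gamma)^{-1}=\sum_{j\ge0}C(-\nabla^2\Psi\,C)^j$, substitute $C=I+N$ and~\eqref{eq:deriv}. Only $O(1)$ terms contribute to each degree. Up to a constant factor, every term is a word in the \emph{letters} $N,R$ and the diagonal matrices $\Diag(\lambda),\Diag(m)$. Two consecutive letters are always separated by at least one of these diagonal matrices.

The diagonal of a word with three or more letters is small by Lemma~\ref{lem:small}(c). We have $\diag(X\Diag(u)Y)=(X\circ Y)u$ for symmetric $X,Y$. So by Lemma~\ref{lem:small}(a), the diagonal of a word with two letters is small if one of them is $R$. The same holds for the single letter $R$, since $\norm{R\circ I}=O(\delta)$. A word with the single letter $N$ has zero diagonal.

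What remains are the words without letters and the words with exactly two letters, both equal to $N$. Put $\nu=\lambda/(e+\lambda)$. Summing the geometric series before, between and after the letters gives
\begin{equation}\label{eq:two}
\diag\big((\nabla^2\Gamma)^{-1}\big)\approx(e-\nu)-(e-\nu)^2\circ(H\nu).
\end{equation}

Write $q=m^2$ and $\rho=Rq$. By Lemma~\ref{lem:small}(b), the series $\rho^2$ is small, and so is $H(u\circ\rho)$ for every bounded $u$. The first fact gives
\[
e-\nu=\frac{e-q}{e-(e-q)\circ\rho}\approx(e-q)+(e-q)^2\circ\rho .
\]
Thus $\nu\approx q-\rho+(2q-q^2)\circ\rho$, and the second fact gives $H\nu\approx Hq-H\rho$. By the definition of $R$, we have $Hq-H\rho=\rho$. Hence $(e-\nu)^2\circ(H\nu)\approx(e-q)^2\circ\rho$, and the right-hand side of~\eqref{eq:two} is $\approx e-q$.
\end{proof}

Let $\mu(\theta)$ be the formal inverse of $\nabla\Gamma$. It satisfies $\mu=C\theta-C\nabla\Psi(\mu)$. Since $\nabla\Psi$ starts in degree three, induction on the degree shows that $\mu$ is bounded. The Legendre transform
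\[
F^0(\theta)=\theta^\top\mu(\theta)-\Gamma(\mu(\theta))=\tfrac12\theta^\top C\theta+\text{terms of degree at least four}
\]
has gradient $\mu$ and Hessian $(\nabla^2\Gamma(\mu))^{-1}$. Substituting $m=\mu(\theta)$ in Proposition~\ref{prop:dyson}, we obtain
\begin{equation}\label{eq:approx}
\diag(\nabla^2F^0)+(\nabla F^0)^2\approx e .
\end{equation}

\subsection{Correction to an exact solution}

The functions $\sigma^S$, $S\subseteq[n]$, form a basis of the functions on $\{\pm1\}^n$. We define
\[
\cE[\sigma^S]=\text{the coefficient of $\theta^S$ in }\exp F^0(\theta).
\]
Then $\cE$ extends $C$, and $F(\theta)=\log\cE[\exp(\theta^\top\sigma)]$ satisfies~\eqref{eq:bool} exactly. The series $\exp F$ and $\exp F^0$ agree modulo the ideal $(\theta_1^2,\dots,\theta_n^2)$, and hence so do $F$ and $F^0$. Let $\kappa_r$ and $\kappa_r^0$ be the tensors of $r$-th derivatives of $F$ and $F^0$ at the origin.

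\begin{proposition}\label{prop:exact}
For every $r\ge2$ we have $\norm{\kappa_r-\kappa^0_r}_*=O(\delta)$ and $\norm{\kappa_r}_*=O(1)$.
\end{proposition}
\begin{proof}
Since $\mu$ is bounded, $\norm{\kappa_r^0}_*=O(1)$. So it suffices to prove the first claim. We use induction on $r$, starting from $\kappa_2=\kappa_2^0=C$.

Let $r\ge3$ and $T=\kappa_r-\kappa_r^0$. Equations~\eqref{eq:bool} and~\eqref{eq:approx} give
\[
\diag\big(\nabla^2(F-F^0)\big)\approx-(\nabla F-\nabla F^0)\circ(\nabla F+\nabla F^0).
\]
The gradients have no constant terms. So the part of degree $r-2$ on the right involves only derivative tensors of order at most $r-2$, and it is small by induction. Hence the tensor $T(i,i,j_3,\dots,j_r)$ of order $r-1$ has norm $O(\delta)$. Contracting it with a copy tensor and using symmetry, we see that $T\cdot\mathbf 1[i_a=i_b]$ has norm $O(\delta)$ for all positions $a\ne b$.

Multiplication by $\mathbf 1[i_a=i_b]$ does not increase $\norm\cdot_*$, because this indicator is the average of $\epsilon_{i_a}\epsilon_{i_b}$ over $\epsilon\in\{\pm1\}^n$. Finally, $T$ vanishes on tuples of distinct indices. By inclusion--exclusion, $T$ is a signed sum of $O(1)$ tensors, each equal to $T$ times a non-empty product of such indicators. Each of them has norm $O(\delta)$.
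\end{proof}

\subsection{Positivity}

We now use two vectors of variables, $m$ and $m'$. The part of bidegree $(\alpha,\beta)$ of a scalar series can be written as $(m^{\otimes\alpha})^\top M\,m'^{\otimes\beta}$ with a matrix $M$. We call the series \emph{tame} if these matrices can be chosen of norm $O(1)$. Let $\cI$ be the ideal generated by all $m_i^2$ and $m_i'^2$. A series is \emph{negligible} if it is congruent modulo $\cI$ to a series whose matrices can be chosen of norm $O(\delta)$.

Products of series correspond to Kronecker products of matrices. Hence products of tame series are tame, and the product of a negligible series with a tame or negligible one is negligible.

\begin{proposition}\label{prop:gauss}
The series $\Phi(m,m')=F(Jm+Jm')-F(Jm)-F(Jm')$ is tame, and $\Phi-m^\top Jm'$ is negligible.
\end{proposition}
\begin{proof}
Only bidegrees with $\alpha,\beta\ge1$ occur in $\Phi$. The corresponding matrix is a flattening of $\kappa_{\alpha+\beta}/(\alpha!\,\beta!)$, multiplied by $J^{\otimes\alpha}$ and $J^{\otimes\beta}$. By Proposition~\ref{prop:exact}, $\Phi$ is tame, and replacing $F$ by $F^0$ changes it by a negligible series. Put
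\[
\Omega(z)=F^0(Jz)-\tfrac12z^\top Jz .
\]
It remains to show that $\Omega(m+m')-\Omega(m)-\Omega(m')$ is negligible.

Write $\mu(Jz)=z+w$. Then $w$ is a bounded series in $z$, and $\nabla\Omega=Jw=-\nabla\Psi(z+w)$. The symmetric matrix
\[
D=\int_0^1\nabla^2\Psi(z+\tau w)\,d\tau
\]
satisfies $\nabla\Psi(z+w)=\nabla\Psi(z)+Dw$. Therefore $(J+D)w=-\nabla\Psi(z)$, and
\[
z^\top\nabla\Omega=-b^\top\nabla\Psi(z),\qquad\text{where}\quad b=(J+D)^{-1}Jz=\sum_{j\ge0}(-CD)^jz .
\]
By~\eqref{eq:deriv}, the matrix $D$ maps bounded series to bounded series and raises the lowest degree. So $b$ is bounded. Since $g'(z_i)$ is divisible by $z_i^3$, equation~\eqref{eq:deriv} also gives $z^\top\nabla\Omega\equiv(z^2)^\top R(b\circ z)$ modulo $(z_1^3,\dots,z_n^3)$. Euler's identity for homogeneous polynomials now yields
\begin{equation}\label{eq:omega}
\Omega(z)\equiv\sum_iz_i^2\,(Ru(z))_i\pmod{z_1^3,\dots,z_n^3}.
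\end{equation}
Here $u$ is the bounded series obtained from $b\circ z$ by dividing its part of degree $j$ by $j+2$.

Modulo $\cI$ we have $(m_i+m_i')^3\equiv0$ and $(m_i+m_i')^2\equiv2m_im_i'$. So~\eqref{eq:omega} gives
\[
\Omega(m)\equiv\Omega(m')\equiv0,\qquad\Omega(m+m')\equiv2\sum_im_im_i'\,(Ru(m+m'))_i .
\]
Let $T$ represent a homogeneous part of $u$, with $\norm T_*=O(1)$. Row $i$ of $R$ has norm $O(\delta)$, so the tensor $\sum_jR_{ij}T(j,\cdot)$ has Frobenius norm $O(\delta)$. Thus every bihomogeneous part of $(Ru(m+m'))_i$ has a matrix $M_i$ of norm $O(\delta)$, uniformly in $i$. The corresponding part of the sum over $i$ has the block-diagonal matrix with blocks $M_1,\dots,M_n$. Its norm is again $O(\delta)$.
\end{proof}

To use this proposition, we need a basis of $\cP_k$ whose Gram matrix involves only the square-free coefficients of $\exp\Phi$. The multilinear Appell polynomials~\cite{AT} of the vector $J\sigma$ have this property. They take the place of the multiharmonic basis in~\cite{Kunisky}.

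\begin{proof}[Proof of Theorem~\ref{thm:ext}]
For $\abs S\le k$, let $p_S\in\cP_{\abs S}$ be the coefficient of $m^S$ in $\exp(m^\top J\sigma-F(Jm))$. Let $\Pi$ be the matrix, indexed by the sets of size at most $k$, whose entry $\Pi_{S,S'}$ is the coefficient of $m^Sm'^{S'}$ in $\exp(m^\top Jm')$. This entry is the permanent of $J_{S,S'}$ if $\abs S=\abs{S'}$, and zero otherwise.

Let $\xi_S\in(\R^n)^{\otimes\abs S}$ be the indicator vector of the orderings of $S$, scaled to unit length. For sets of a given size, these vectors are orthonormal. The coefficient of $m^Sm'^{S'}$ in $(m^{\otimes\alpha})^\top M\,m'^{\otimes\beta}$ is
\begin{equation}\label{eq:coef}
\sqrt{\alpha!\,\beta!}\;\xi_S^\top M\xi_{S'}\qquad(\abs S=\alpha,\ \abs{S'}=\beta).
\end{equation}
In particular, the diagonal blocks of $\Pi$ are compressions of the matrices $J^{\otimes j}$, and $\Pi\succeq K^{-k}I$.

Up to an element of $\cP_{\abs S-1}$, the function $p_S$ equals $\prod_{i\in S}(J\sigma)_i$, and hence $\sum_{S'}\Pi_{S,S'}\sigma^{S'}$. Since $\Pi$ is invertible, the $p_S$ form a basis of $\cP_k$.

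By the definition of $F$, the number $\cE[p_Sp_{S'}]$ is the coefficient of $m^Sm'^{S'}$ in $\exp\Phi$. By Proposition~\ref{prop:gauss}, the series $\exp\Phi-\exp(m^\top Jm')$ is negligible. Elements of $\cI$ do not contribute to these coefficients. So~\eqref{eq:coef} shows that the Gram matrix differs from $\Pi$ by $O(\delta)$ in operator norm. If $\delta$ is small enough in terms of $k$ and $K$, then
\begin{equation}\label{eq:gram}
\big(\cE[p_Sp_{S'}]\big)_{S,S'}\succeq\tfrac12K^{-k}I .
\end{equation}
This proves the first inequality of the theorem.

For the second one, note that $\cE[(a^\top\sigma)^jp_Sp_{S'}]/j!$ is the coefficient of $\tau^jm^Sm'^{S'}$ in
\[
\exp\big(F(Jm+Jm'+\tau a)-F(Jm)-F(Jm')\big)=\exp\Big(\Phi+\sum_{i\ge1}\tau^i\Phi_i\Big).
\]
A bihomogeneous part of $\Phi_i$ comes from a tensor $\kappa_r$ with $i$ positions contracted with $a$. Here $r\ge2$, because $\kappa_1=0$. These $i$ positions can be assigned to inputs and outputs so that both sides are non-empty. Proposition~\ref{prop:exact} then shows that $\Phi_i$ is tame. Hence the coefficient of $\tau^j$ in the exponential is tame. By~\eqref{eq:coef}, the matrix $(\cE[(a^\top\sigma)^jp_Sp_{S'}])_{S,S'}$ has norm $O(1)$. Comparison with~\eqref{eq:gram} completes the proof.
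\end{proof}

\section{Applying the extension theorem to the edge expansion}\label{sec:las}

We call a $d$-regular graph \emph{$(r,\delta)$-separated} if, outside an exceptional set of at most $\delta n$ vertices, any two distinct vertices $u,v$ satisfy
\[
\abs{B_j(u)\cap B_j(v)}\le\delta d^j\qquad\text{for }1\le j\le r.
\]

\begin{theorem}\label{thm:las}
Let $k\ge1$, $0<\varepsilon<1$ and $r=\lceil4/\varepsilon\rceil$. There are $\delta>0$ and $d_0$, depending only on $k$ and $\varepsilon$, such that every $(r,\delta)$-separated $d$-regular graph $G$ with $d\ge d_0$ and $n\ge d^{6r+3}$ satisfies
\[
h_k(G)\le\frac d2-(1-\varepsilon)\sqrt d .
\]
\end{theorem}

Theorem~\ref{thm:ext} does not apply directly to the matrix of Section~\ref{sec:dnn}, whose largest eigenvalue grows with $d$. We first bound its third moment, and then remove its large eigenvalues.

\subsection{Closed walks}

A graph with too many short closed walks has a good cut. The proof uses hyperplane rounding~\cite{GW}.

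\begin{lemma}\label{lem:walks}
Let $0<\eta<1$ and $\Lambda=\pi/\eta$, and let $q\ge1$ be an integer. Let $G$ be $d$-regular with $d\ge3$ and $n\ge d^{2q+3}$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] We have $h(G)\le d/2-\sqrt d+3$.
\item[(b)] There is a set $U$ with $\abs{V\setminus U}\le\eta n$ such that, for all $v\in U$ and $j\le2q$, at most $(\Lambda\sqrt d)^j$ closed walks of length $j$ start at $v$ and stay in $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the matrix $Y=0$, and always let $U=\{v:Y_{vv}<1\}$. Suppose some vector $\psi\ge0$ is supported in a set $B_q(v)\cap U$ and has $\psi^\top A\psi>\Lambda\sqrt d\,\norm\psi^2$. Add to $Y$ the largest multiple of $\psi\psi^\top$ that keeps the diagonal at most $1$, and repeat. Each step removes a vertex from $U$, so the process stops.

At that point, the Perron--Frobenius theorem shows that each graph $G[B_q(v)\cap U]$ has spectral radius at most $\Lambda\sqrt d$. A closed walk of length at most $2q$ from $v$ stays in $B_q(v)$. So (b) holds unless $\abs{V\setminus U}>\eta n$.

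In the latter case, $\inprod{A,Y}\ge\Lambda\sqrt d\,\tr Y\ge\pi\sqrt d\,n$. Raise the diagonal of $Y$ to $1$, and let $\sigma$ be the sign vector of a centred Gaussian vector with covariance $Y$. Since $Y\ge0$, the mean of $\sigma_u\sigma_v$ is $\frac2\pi\arcsin Y_{uv}\ge\frac2\pi Y_{uv}$. The expected size of the cut is therefore at most $n(d/4-\sqrt d/2)$.

Signs at distance greater than $2q$ are independent, so $e^\top\sigma$ has variance at most $nd^{2q+1}\le(n/d)^2$. We can thus reach a set of size $\lfloor n/2\rfloor$ by moving at most $n/d$ vertices on average. This adds at most $n$ edges to the expected cut. Hence $h(G)\le\frac n{n-1}(d/2-\sqrt d+2)$, which gives (a).
\end{proof}

\subsection{Removing large eigenvalues}

Truncating the spectrum of a matrix can create large entries. The next proposition shows that they can be cancelled. It is essential that $K$ does not depend on $\delta$.

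\begin{proposition}\label{prop:repair}
For all $M\ge1$ and $\varepsilon>0$ there is a $K$ with the following property. For every $\delta>0$ there is a $\delta'>0$ such that, for every $n\times n$ correlation matrix $C$ with $\tr(C^3)\le Mn$ and off-diagonal entries in $[-\delta',\delta']$, some correlation matrix $C'$ satisfies
\[
K^{-1}I\preceq C'\preceq KI,\qquad\abs{C'_{ij}}\le\delta\quad(i\ne j),\qquad\norm{C-C'}_F\le\varepsilon\sqrt n .
\]
\end{proposition}
\begin{proof}
Let $b\ge2$ and $\xi>0$ be parameters. Obtain $C_1$ from $C$ by lowering all eigenvalues above $b$ to $b$. Then
\[
0\preceq C_1\preceq C,\qquad\norm{C-C_1}_F^2\le Mn/b,\qquad\tr(C-C_1)\le Mn/b^2 .
\]
Among all matrices $0\preceq D\preceq I$, choose one that minimizes $\sum_{i,j}Y_{ij}^4$, where $Y=C_1+D-I$. Put $Q=Y\circ Y\circ Y$, and let $Q=Q_+-Q_-$ be its spectral decomposition into a positive and a negative part. Since $\norm Y\le b$, the absolute row sums of $Q$ are at most $b^3$.

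Compare $D$ with the projector onto the range of $Q_-$. First-order optimality gives $\inprod{Q,D}\le-\tr Q_-$, and therefore
\[
\sum_{i,j}Y_{ij}^4=\inprod{Q,C_1}+\inprod{Q,D}-\tr Q\le\inprod{Q_+,C}-\tr Q_+=\inprod{Q_+,C-I}.
\]
Choose a polynomial $f$ that is within $\xi$ of $\max\{0,z\}$ on $[-b^3,b^3]$. The absolute row sums of $f(Q)$ are at most a constant $c(b,\xi)$. The trace norm of $C-I$ is at most $2n$. If $\delta'$ is small enough in terms of $b$ and $\xi$, we conclude that
\begin{equation}\label{eq:four}
\sum_{i,j}Y_{ij}^4\le2\xi n+c(b,\xi)\,\delta'n\le3\xi n .
\end{equation}

Let $\omega=\min\{\delta,1/b\}$. By~\eqref{eq:four}, at most $3\xi n/\omega^4$ rows of $Y$ contain an entry of absolute value above $\omega$. Obtain $C_2$ from $C_1+D$ by setting these rows and the corresponding columns to zero. Then $0\preceq C_2\preceq(b+1)I$. Its diagonal entries are at most $1+1/b$, and its other entries lie in $[-\delta,\delta]$.

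Let $C'$ be the matrix $(1-2/b)C_2$ with its diagonal raised to $1$. Every diagonal entry is raised by at least $1/b$. So the first two claims hold with $K=b+2$.

Off the diagonal, $C-C'$ equals $(C-C_1)-D+(C_1+D-C_2)+(2/b)C_2$. We have already bounded the first term. The others satisfy
\begin{align*}
\norm D_F^2&\le\tr D=\tr Y+\tr(C-C_1)\le(3\xi)^{1/4}n+Mn/b^2,\\
\norm{C_1+D-C_2}_F^2&\le6\xi(b+1)^2n/\omega^4,\\
\norm{(2/b)C_2}_F^2&\le4b^{-2}(b+1)\tr C_2\le16n/b .
\end{align*}
The third claim follows by choosing first $b$ large in terms of $M$ and $\varepsilon$, and then $\xi$ small.
\end{proof}

\subsection{Constructing a feasible point}

\begin{proof}[Proof of Theorem~\ref{thm:las}]
Put $\eta=\varepsilon/(8(r+1))$, $\Lambda=\pi/\eta$ and $M=4(r^3\Lambda^{6r}+1)$. Let $K$ be given by Proposition~\ref{prop:repair} for $M$ and the accuracy $\varepsilon/2$. Let $\delta_1$ and $c$ be given by Theorem~\ref{thm:ext} for $k$ and $K$. Let $\delta'$ be given by Proposition~\ref{prop:repair} for the entry bound $\delta_1$. Finally, choose $\delta\le\eta$ with $\sqrt\delta\,\Lambda^r\le\delta'/2$. We take $d_0$ large in terms of all these constants.

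Apply Lemma~\ref{lem:walks} with $q=3r$. In case (a) we are done, because $h_k\le h$. In case (b), remove the exceptional vertices from $U$. The bound on closed walks is preserved, and now $\abs{V\setminus U}\le2\eta n$. Let $C=C(U,r)$, with $a_j$, $X$ and $P$ as in Section~\ref{sec:dnn}. Proposition~\ref{prop:wave}(c) gives
\[
\frac{\inprod{A,C}}{2n}\ge(1-\varepsilon/2)\sqrt d-2r .
\]

We check the assumptions of Proposition~\ref{prop:repair}. The sum $\sum_ya_j(u,y)^2$ counts closed walks of length $2j$ in $U$. For distinct $u,v\in U$ and $j\le r$, Cauchy--Schwarz gives
\[
\varphi_{u,j}^\top\varphi_{v,j}\le d^{-j}\sum_{y\in B_j(u)\cap B_j(v)}a_j(u,y)\le d^{-j}\sqrt{\delta d^j}\,(\Lambda\sqrt d)^j\le\delta'/2 .
\]
The vectors of vertices outside $U$ are zero. By Proposition~\ref{prop:wave}(a), all off-diagonal entries of $C$ are therefore at most $\delta'/2+r/\sqrt d\le\delta'$.

Next, let $W$ be the matrix $A/\sqrt d$ with the rows and columns outside $U$ set to zero. Non-negative integers satisfy $\min\{a,b\}\le ab$. So~\eqref{eq:min} gives $0\le X\le\frac1r\sum_{i,j=1}^rW^{i+j}$ entrywise. Since $\tr(W^j)\le\Lambda^jn$ for $j\le6r$, we get $\tr(X^3)\le r^3\Lambda^{6r}n$. From $0\preceq C\preceq X+I$ it follows that $\tr(C^3)\le4(\tr(X^3)+n)\le Mn$.

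Let $C'$ be the matrix from Proposition~\ref{prop:repair}. As $\norm A_F=\sqrt{dn}$, it satisfies
\[
\frac{\inprod{A,C'}}{2n}\ge(1-3\varepsilon/4)\sqrt d-2r .
\]
Extend $C'$ to a functional $\cE$ by Theorem~\ref{thm:ext}, and define $\cY$ by Lemma~\ref{lem:pin} with $\abs Z=\lceil n^{2/3}\rceil$. Then $3d\zeta\le6$, and the objective value is at most
\[
\frac d2-(1-3\varepsilon/4)\sqrt d+2r+6\le\frac d2-(1-\varepsilon)\sqrt d .
\]

It remains to show that $\cY$ is feasible for~\eqref{eq:las}. We have $s_0,t_0\ge n^{2/3}/4$. For $p\in\cP_k$ and $1\le j\le2k$, Theorem~\ref{thm:ext} gives $\abs{\cE[\ell^jp_Z^2]}\le c\,n^{j/2}\cE[p_Z^2]$. For $a+b\le2k$, expansion in powers of $\ell$ yields
\[
\cE[s_Z^at_Z^bp_Z^2]
=s_0^at_0^b\,\cE\Big[\Big(1-\frac\ell{2s_0}\Big)^a\Big(1+\frac\ell{2t_0}\Big)^bp_Z^2\Big]
\ge s_0^at_0^b\,\big(1-O(n^{-1/6})\big)\,\cE[p_Z^2].
\]
The implied constant depends only on $k$ and $c$. The right-hand side is therefore non-negative when $d_0$ is large enough.
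\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{Random regular graphs and sharpness}

Suppose that $B_{2r}(u)$ induces a tree. Let $j\le r$ and $v\in B_{2j}(u)\setminus\{u\}$, and let $u'$ be the neighbour of $u$ on the path to $v$. Then
\[
B_j(u)\cap B_j(v)\subseteq B_{j-1}(u)\cup B_{j-1}(u'),
\]
and the right-hand side has at most $4d^{j-1}$ elements. So a graph in which all but $\delta n$ vertices have such a neighbourhood is $(r,\delta)$-separated as soon as $d\ge4/\delta$.

\begin{corollary}\label{cor:random}
Fix $k\ge1$ and $\varepsilon>0$, and then a sufficiently large $d$. With probability tending to one as $n\to\infty$, a uniformly random $d$-regular graph $G$ satisfies
\[
\frac d2-\sqrt d\le h_k(G)\le\frac d2-(1-\varepsilon)\sqrt d
\qquad\text{and}\qquad h(G)-h_k(G)\ge0.16\sqrt d .
\]
\end{corollary}
\begin{proof}
With probability tending to one, $B_{2r}(u)$ induces a tree for all but $o(n)$ vertices $u$. So Theorem~\ref{thm:las} gives the upper bound. Friedman's theorem~\cite{Friedman} states that $\lambda_2\ge d-2\sqrt{d-1}-o(1)$ with probability tending to one, and the lower bound follows from~\eqref{eq:chain}. For the last claim, we may assume $\varepsilon\le0.007$ and use the bound $h(G)\ge d/2-\sqrt{d\ln2}$ of~\cite{Bollobas}.
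\end{proof}

By~\eqref{eq:chain}, the lower bound also holds for $h_\triangle$. Hence the limiting coefficient $1$ of $\sqrt d$ cannot be increased in Theorem~\ref{thm:dnn} or in Theorem~\ref{thm:las}.

\subsection{Unconstrained binary quadratic problems}

For a symmetric matrix $W$, let $\operatorname{las}_k(W)$ be the maximum of $\cE[\sigma^\top W\sigma]$ over the linear functionals on $\cP_{2k}$ with $\cE[1]=1$ and $\cE[p^2]\ge0$ for all $p\in\cP_k$. This value is at most $n\lambda_{\max}(W)$.

\begin{corollary}\label{cor:mean}
Let $W_n$ be a sequence of symmetric $n\times n$ matrices of uniformly bounded norm. Let $\nu$ be a compactly supported probability measure on $\R$. Suppose that, for every fixed $j$, the entries of $W_n^j-\big(\int z^j\,d\nu\big)I$ tend to zero uniformly. Then, for every fixed $k$,
\[
\liminf_{n\to\infty}\frac{\operatorname{las}_k(W_n)}n\ge\max\operatorname{supp}\nu .
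\]
\end{corollary}
\begin{proof}
Fix a compact interval containing all the spectra and the support of $\nu$. Given $\varepsilon>0$, choose a polynomial $f$ that is positive on this interval and satisfies $\int f\,d\nu=1$ and $\int zf\,d\nu\ge\max\operatorname{supp}\nu-\varepsilon$. The eigenvalues of $f(W_n)$ lie in a fixed compact subset of $(0,\infty)$, and the entries of $f(W_n)-I$ tend to zero uniformly. Scaling rows and columns to obtain a unit diagonal changes $f(W_n)$ by $o(1)$ in norm. For large $n$, Theorem~\ref{thm:ext} applies to the resulting matrix $C_n$, and $\inprod{W_n,C_n}/n\to\int zf\,d\nu$.
\end{proof}

For the Gaussian orthogonal ensemble the hypothesis holds in probability, with $\nu$ the semicircle law. This recovers the fixed-level case of~\cite{GJJPR}. The hypothesis also holds for normalized symmetric Hadamard and conference matrices, with $\nu$ uniform on $\{\pm1\}$. In these examples no fixed level improves on the eigenvalue bound by a constant factor.

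\section{Conclusion}\label{sec:conclusion}

A fixed level of the Lasserre hierarchy cannot cut off a well-conditioned correlation matrix whose off-diagonal entries are sufficiently small. For large regular graphs of large degree, this makes $d/2-(1+o(1))\sqrt d$ the best edge expansion that any fixed level certifies on separated graphs. For the DNN relaxation with triangle inequalities, the same is true without the separation assumption.

Two questions remain. We have not shown that the separation assumption can be dropped from Theorem~\ref{thm:las}. A family of graphs certified beyond the Ramanujan value by a multiple of $\sqrt d$ would need a positive fraction of vertices whose small balls overlap substantially with those of other vertices. We have also not optimized the dependence of $\delta$ on $k$ in Theorem~\ref{thm:ext}. A polynomial dependence would give lower bounds at polynomially growing levels for dense deterministic instances.

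\begin{thebibliography}{99}\small
\bibitem{Alon} N.~Alon. On the edge-expansion of graphs. \emph{Combin. Probab. Comput.} 6 (1997), 145--152.
\bibitem{AT} F.~Avram and M.~S. Taqqu. Noncentral limit theorems and Appell polynomials. \emph{Ann. Probab.} 15 (1987), 767--775.
\bibitem{Bollobas} B.~Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.} 9 (1988), 241--244.
\bibitem{CGHV} E.~Cs\'oka, B.~Gerencs\'er, V.~Harangi and B.~Vir\'ag. Invariant Gaussian processes and independent sets on regular graphs of large girth. \emph{Random Structures Algorithms} 47 (2015), 284--303.
\bibitem{DL} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195 (2008), no.~910.
\bibitem{GJJPR} M.~Ghosh, F.~G. Jeronimo, C.~Jones, A.~Potechin and G.~Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS} 2020; arXiv:2009.01874.
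\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42 (1995), 1115--1145.
\bibitem{HLT} T.~He, S.~Liu and M.~Tawarmalani. Convexification techniques for fractional programs. \emph{Math. Program.}, 2024.
\bibitem{HSW} T.~Hrga, M.~Siebenhofer and A.~Wiegele. Connectivity via convexity: Bounds on the edge expansion in graphs. arXiv:2410.02526, 2024.
\bibitem{Kunisky} D.~Kunisky. Positivity-preserving extensions of sum-of-squares pseudomoments over the hypercube. arXiv:2009.07269, 2020.
\bibitem{KB} D.~Kunisky and A.~S. Bandeira. A tight degree 4 sum-of-squares lower bound for the Sherrington--Kirkpatrick Hamiltonian. arXiv:1907.11686, 2019.
\bibitem{Lasserre} J.~B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. \emph{IPCO} 2001, 293--303.
\bibitem{Lyons} R.~Lyons. Factors of IID on trees. \emph{Combin. Probab. Comput.} 26 (2017), 285--300.
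\bibitem{MingoSpeicher} J.~A. Mingo and R.~Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262 (2012), 2272--2288.
\bibitem{MRX} S.~Mohanty, P.~Raghavendra and J.~Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. \emph{STOC} 2020; arXiv:1911.01411.
\bibitem{MS} A.~Montanari and S.~Sen. Semidefinite programs on sparse random graphs and their application to community detection. \emph{STOC} 2016, 814--827.
\bibitem{Nilli} A.~Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.} 91 (1991), 207--210.
\bibitem{OW} M.~Opper and O.~Winther. Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E} 64 (2001), 056131.
\bibitem{TAP} D.~J. Thouless, P.~W. Anderson and R.~G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35 (1977), 593--601.
\end{thebibliography}

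\end{document}
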